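# A Short Proof of Full Reachability for Dubins Vehicles under Environmental Currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Mittal, Song, Gupta and Wettergren: in a steady uniform current slower than the vehicle, each of the path types $LSL$ and $RSR$ reaches every goal pose with arcs shorter than $4\pi$. The proof views such a path as a single turn with one pause. Its only geometric input is that a ray starting inside a circle meets the circle. The accompanying results on time costs within these two types are also recovered. Under the same assumptions, we further show that arcs shorter than $3\pi$ suffice, and that no smaller bound works for a single path type over all such currents and all goal poses.

**Index Terms:** Dubins paths, reachability, environmental currents, wind triangle.

## I. Introduction

### A. Background

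A Dubins vehicle moves forward at constant speed with a bounded turn rate. Its shortest paths are built from left turns ($L$), right turns ($R$) and straight segments ($S$) [1]. In a steady current, the types $LSL$ and $RSR$ can be computed in closed form, whereas the other Dubins types lead to transcendental equations [2], [3].

With the usual arcs, shorter than $2\pi$, these two types can miss the goal. Mittal et al. [4, Theorem 1] proved that when the current is slower than the vehicle, either type alone reaches every goal pose once its arcs may range over $[0,4\pi)$.

### B. Our Approach

The idea is to turn continuously, through at least one revolution, until the goal heading is attained. This leaves an error in position. During a full revolution the net velocity points in every direction, so at some instant it points in the direction needed to correct that error. Pausing the turn at that instant, for the right length of time, removes the error.

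### C. Our Contributions

For a steady uniform current slower than the vehicle, the paper provides:

- A proof of the full reachability theorem of [4] that treats both types at once, with no auxiliary lemma and no formula for the arcs (**Theorem 1**).
- A condensed derivation of the time-cost results of [4] for $LSL$ and $RSR$ paths (**Theorem 2** and **Corollary 1**).
- A reduction of the arc range from $4\pi$ to $3\pi$, which is sharp for each type taken alone (**Theorem 3**).

### D. Organization

Section II discusses earlier work and Section III fixes the model. Section IV contains the proofs. Section V compares the argument with earlier ones and gives two exact examples. Section VI concludes.

## II. Literature Review

McGee et al. [5] recast planning in a constant wind as the interception of a moving target. Techy and Woolsey [2] obtained closed forms for $LSL$ and $RSR$ paths, which are reproduced in [6]. Bakolas and Tsiotras [3] established controllability for currents slower than the vehicle. Zheng and Chen [7] and Wu and Chen [8] compute the $LSL$ and $RSR$ candidates from the roots of a trigonometric equation.

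The closest work is [4], to which both the theorem and the use of one extra revolution are due. There, the goals reachable with a given first arc and total turn are shown to form a ray. A lemma then shows that this ray rotates monotonically as the first arc grows. Our identity (2) is a coordinate-free form of their equations (13) and (18). The triangle inequality argument in our Theorem 2 is also theirs.

The two devices used here are classical. Intersecting a desired track with the circle of net velocities is the navigator's wind triangle, familiar from Zermelo's problem [9]. Inserting straight segments to translate part of a curve is used in path elongation; see [10, Lemma 1], where it is credited to Ayala. Our observation is that these two devices alone prove the theorem.

## III. Problem Description

Normalize the vehicle speed to $1$ and write $e(\theta)=(\cos\theta,\sin\theta)$. The current is a constant vector $w$ of speed $v_w=|w|<1$. The position $z\in\mathbb R^2$ and the heading $\theta$ obey

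$$
\dot z=V(\theta):=e(\theta)+w,\qquad \dot\theta=u,\qquad |u|\le 1/r, \tag{1}
$$

where $r>0$ is the turning radius. Coordinates are chosen so that the start pose is $(0,0,0)$. The goal has an arbitrary position $G\in\mathbb R^2$ and heading $\theta_f\in[0,2\pi)$.

Set $\sigma=1$ for $LSL$ and $\sigma=-1$ for $RSR$. The path with parameters $\alpha,\beta,\gamma\ge0$ applies $u=\sigma/r$ for time $r\alpha$, then $u=0$ for time $\beta$, and then $u=\sigma/r$ for time $r\gamma$. Its *total turn* is $\Phi=\alpha+\gamma$, and its time cost is $r\Phi+\beta$.

**Definition 1 ($\kappa$-arc Path).** Such a path is a *$\kappa$-arc path* if $\alpha,\gamma<\kappa$.

**Definition 2 (Admissible Turn).** A total turn $\Phi\ge0$ is *admissible* if it produces the goal heading, i.e., $\sigma\Phi\equiv\theta_f \pmod{2\pi}$.

## IV. Theoretical Properties of $4\pi$-arc Paths

**Roadmap:** Part A is the complete proof of the main theorem. Parts B and C derive further properties from it.

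### A. Full Reachability

**Theorem 1 (Full reachability [4]).** *Let $v_w<1$. Every goal pose is reached by a $4\pi$-arc $LSL$ path, and also by a $4\pi$-arc $RSR$ path.*

*Proof.* Fix $\sigma$ and take the admissible $\Phi\in[2\pi,4\pi)$. Let $P(\Phi)$ be the position reached by an uninterrupted turn through $\Phi$.

Pause this turn after an angle $\alpha\le\Phi$ and go straight for time $\beta$. The velocity depends only on the heading, so the rest of the turn is translated by $\beta V(\sigma\alpha)$. The path therefore ends with heading $\theta_f$ at

$$
P(\Phi)+\beta\,V(\sigma\alpha). \tag{2}
$$

As $\alpha$ ranges over $[0,2\pi)$, the vector $V(\sigma\alpha)$ traces the unit circle centered at $w$. Since $|w|<1$, the origin lies strictly inside this circle, so a ray from the origin containing $G-P(\Phi)$ meets it at a nonzero point. Thus $G-P(\Phi)=\beta V(\sigma\alpha)$ for some $\alpha\in[0,2\pi)$ and $\beta\ge0$.

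With $\gamma=\Phi-\alpha>0$, this path reaches the goal, and both arcs are at most $\Phi<4\pi$. ∎

### B. Time Costs

Identity (2) and the ray construction apply to every admissible $\Phi$. Hence

$$
G=P(\Phi)+\beta V(\theta),\qquad \beta\ge0, \tag{3}
$$

always has a solution. A ray from an interior point meets a circle exactly once. So $\beta$ is unique, and $\theta$ is unique modulo $2\pi$ unless $G=P(\Phi)$.

Define $T(\Phi)=r\Phi+\beta$. A solution of (3) is realized by a path exactly when $\theta\equiv\sigma\alpha \pmod{2\pi}$ for some $\alpha\in[0,\Phi]$. That path has time cost $T(\Phi)$.

Since $e$ averages to zero over a revolution, we also have

$$
P(\Phi+2\pi)=P(\Phi)+2\pi r\,w. \tag{4}
$$

**Theorem 2 (Cost of a revolution [4]).** *Let $v_w<1$, and fix a goal pose and one of the two types. For each admissible $\Phi$, the increment $\Delta=T(\Phi+2\pi)-T(\Phi)$ satisfies*

$$
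\frac{2\pi r}{1+v_w}\le\Delta\le\frac{2\pi r}{1-v_w}.
$$

*Proof.* Let $(\beta,\theta)$ and $(\beta',\theta')$ solve (3) for $\Phi$ and $\Phi+2\pi$, respectively. Then $\Delta=2\pi r+\beta'-\beta$. Subtracting the two equations and using (4) gives $\beta e(\theta)-\beta'e(\theta')=\Delta\,w$. By the triangle inequality,

$$
|\Delta-2\pi r|=|\beta'-\beta|\le v_w|\Delta|.
$$

If $\Delta\le0$, the left side equals $|\Delta|+2\pi r$ and exceeds the right side. So $\Delta>0$, and the bounds follow by rearranging. ∎

**Corollary 1.** *In the setting of Theorem 2, let $\Phi_0\in[0,2\pi)$ be the least admissible turn. Among all paths of the given type that reach the goal, with no bound on their arcs, a fastest one exists. Its total turn is $\Phi_0$ or $\Phi_0+2\pi$, so $\alpha+\gamma<4\pi$.*

*Proof.* By Theorem 2, the fastest paths to the goal are those with the least total turn. The proof of Theorem 1 supplies a path with total turn $\Phi_0+2\pi$. ∎

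**Remark 1.** Two candidates per type therefore suffice. Moreover, the best $4\pi$-arc path of a type cannot be beaten by a $2\pi$-arc path of that type, or by one with longer arcs. This recovers Corollaries 1 and 2 and Theorems 3 and 4 of [4].

### C. The Sharp Arc Range

**Theorem 3 (Arcs below $3\pi$).** *Fix one of the types $LSL$ and $RSR$.*

- *a) If $v_w<1$, every goal pose is reached by a $3\pi$-arc path that is fastest within this type.*
- *b) If $0<v_w<1$ and $\kappa<3\pi$, there are a current of speed $v_w$ and a goal pose such that no $\kappa$-arc path of this type reaches the goal.*

*Proof.* a) Take the path in Corollary 1. If one arc is at least $3\pi$, the other is less than $\pi$. Transfer $2\pi$ from the longer arc to the shorter, so that both are less than $3\pi$. This preserves $\Phi$, $\beta$ and $\alpha \bmod 2\pi$. The time cost is therefore unchanged, and by (2) so is the final pose.

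b) Choose $\delta\in(0,\pi)$ with $3\pi-\delta\ge\kappa$. Choose $\theta_f$ so that $\Phi_0=2\pi-2\delta$, and set

$$
w=v_w\,e(-\sigma\delta),\qquad G=P(\Phi_0)+\pi r\,w.
$$

By (2) and (4), a path to the goal with total turn $\Phi_0+2k\pi$ satisfies

$$
\beta V(\sigma\alpha)=(1-2k)\pi r\,w.
$$

Since $0<v_w<1$, its straight segment must head directly downstream if $k=0$, and directly upstream if $k\ge1$.

- If $k=0$, then $\alpha\equiv-\delta\pmod{2\pi}$. Thus $\alpha\ge2\pi-\delta>\Phi_0$, which is impossible.
- If $k\ge1$, then $\alpha\equiv\gamma\equiv\pi-\delta\pmod{2\pi}$. Since $\alpha+\gamma>2(\pi-\delta)$, one arc is at least $3\pi-\delta\ge\kappa$. ∎

## V. Results and Discussion

### A. Comparison with Earlier Arguments

The table lists the ingredients of the proof in [4] and what replaces them in Theorem 1.

| Step | Proof in [4] | Present proof |
|---|---|---|
| Endpoint | Boundary equations in a moving frame, with explicit ray centers | A pause translates the rest of the turn |
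| Direction of the ray | Line equation with four quadrant cases | The vector $V(\sigma\alpha)$ |
| Covering the plane | Rotation lemma, proved by differentiating the slope | A ray from inside a circle meets it |
| Arc bounds | Table of feasible ranges | $\alpha,\gamma\le\Phi<4\pi$ |
| $LSL$ and $RSR$ | Separate derivations | One argument |

An existence proof can also be extracted from the closed forms in [2], [4] or [7]. That route integrates the arcs, solves a quadratic or trigonometric equation, selects the root with $\beta\ge0$, and checks the arc ranges. The present proof never evaluates $P(\Phi)$ and has no root to select. The closed forms remain the practical way to compute the path.

### B. Comparison with $2\pi$-arc Paths

Two advantages of longer arcs are demonstrated numerically in [4]. The following examples verify them exactly. Both take $r=1$, for which integrating (1) gives

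$$
P(\Phi)=\big(\sin\Phi,\ \sigma(1-\cos\Phi)\big)+\Phi w.
$$

A $2\pi$-arc path has $\Phi<4\pi$, so only two total turns per type need checking.

*Example 1 (Both $2\pi$-arc types fail).* Let $w=(\tfrac12,-\tfrac12)$, $G=(6,-2)$ and $\theta_f=\pi/2$. Put $F(x,y)=(x+3y,\ x-y)$, so that

$$
F(V(\theta))=(\cos\theta+3\sin\theta-1,\ \cos\theta-\sin\theta+1).
$$

Modulo $2\pi$, both entries are nonnegative exactly for $\theta\in[0,\pi/2]$. Both are positive exactly for $\theta\in(0,\pi/2)$. The four candidates are as follows.

| Type | $\Phi$ | Straight headings allowed by $2\pi$-arcs | $F(G-P(\Phi))$ | Signs |
|---|---|---|---|---|
| $LSL$ | $\pi/2$ | $[0,\pi/2]$ | $(\Phi-4,\ 8-\Phi)$ | $(-,+)$ |
| $LSL$ | $5\pi/2$ | $(\pi/2,2\pi)$ | $(\Phi-4,\ 8-\Phi)$ | $(+,+)$ |
| $RSR$ | $3\pi/2$ | $[\pi/2,2\pi]$ | $(\Phi+4,\ 8-\Phi)$ | $(+,+)$ |
| $RSR$ | $7\pi/2$ | $(0,\pi/2)$ | $(\Phi+4,\ 8-\Phi)$ | $(+,-)$ |

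In each row, the signs exclude every allowed heading from solving (3). So no $2\pi$-arc path of either type reaches this goal.

*Example 2 (Longer arcs save time).* Let $w=(0,-\tfrac12)$, $G=(0,0)$ and $\theta_f=\pi$. For admissible $\Phi$ we have $G-P(\Phi)=(0,\ \Phi/2-2\sigma)$.

For $\Phi=\pi$, both types require $\alpha\equiv3\pi/2\pmod{2\pi}$, which is infeasible. For $\Phi=3\pi$, both require the heading $\pi/2$, and $\beta=3\pi-4\sigma$. The $RSR$ path then has $\alpha=\gamma=3\pi/2$, while the $LSL$ path has $\{\alpha,\gamma\}=\{\pi/2,5\pi/2\}$.

The best time over the two types is therefore $6\pi+4$ with $2\pi$-arcs, and $6\pi-4$ with $4\pi$-arcs.

## VI. Summary and Future Work

### A. Summary

In a steady uniform current slower than the vehicle, one pause in a turn of at least one revolution can correct any position error. This proves full reachability for $4\pi$-arc $LSL$ paths and for $4\pi$-arc $RSR$ paths. Within each type, arcs shorter than $3\pi$ already attain the minimum time.

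### B. Future Work

Theorem 3b) concerns a single path type. The least arc range that guarantees reachability when the planner may choose between $LSL$ and $RSR$ is not determined here. Example 1 shows that $2\pi$ is insufficient, and Theorem 3a) shows that $3\pi$ is sufficient.
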